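# Correctness of Shallow Program Transformations with Recursive Let is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that decides whether all instances of a shallow transformation rule preserve contextual equivalence. A rule is *shallow* if the body of every abstraction written in it is an expression variable. The object language is an untyped lazy lambda calculus with recursive let, an unlimited supply of constructors, and a case with a default alternative. Rules may contain expression, atom and environment variables, each any number of times, together with freshness and non-capture constraints. Instances may be arbitrary higher-order programs. The problem is PSPACE-complete, and it is already hard for rules with one variable and without abstractions or applications. For an incorrect rule, a counterexample can be computed.

**Keywords:** program transformation, contextual equivalence, recursive let, environment variables, sequentiality

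## 1 Introduction

A program transformation is correct if no surrounding program can tell the transformed expression from the original one by termination. For two given programs this is undecidable. The transformations of a compiler, however, are usually small rules with variables, such as

$$\mathtt{letrec}\ E_1\ \mathtt{in}\ (\mathtt{letrec}\ E_2\ \mathtt{in}\ X)\ \to\ \mathtt{letrec}\ E_1;E_2\ \mathtt{in}\ X .$$

The question is then whether all instances that meet the side conditions are equivalences.

Automated reasoning about such rules is the motivation that Schmidt-Schauß, Kutsia, Levy, Villaret and Kutz [15] give for nominal unification with recursive let. Their algorithms are intended for computing overlaps between transformations and reduction steps, from which a correctness proof can be assembled. They also provide a notation for rules, with expression, atom and environment variables. We keep this notation and decide correctness itself, without computing overlaps.

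We make two assumptions. First, rules are shallow: abstractions occur in them only in the form $\lambda a.X$. Some restriction is unavoidable, since for a closed program $e$ the rule $e\to\Omega$ is correct exactly when $e$ diverges. Shallow rules include beta reduction with sharing, merging of environments, floating of environments out of applications and case, copying, garbage collection, and case-of-case.

Second, the object language is untyped, has infinitely many constructors, and its case has a default alternative that accepts any value. The call-by-need calculus LR [18, 17] embeds into it, so an LR rule that we find correct is correct in LR. We do not claim the converse, since a default alternative can distinguish values of different types and LR cannot.

Our algorithm LetrecCheck treats every variable as an unknown function of the atoms it can capture. A shallow rule inspects only polynomially many pieces of the results of these functions. The algorithm guesses these pieces and the order in which they become defined. It then tests whether sequential programs can behave in this way. The difficulty is that the arguments of the unknown functions may be cyclic data, functions, or results of the same unknown functions. We show that they can be replaced by regular trees.

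*Related Work:* The diagram method used in [18] was automated by Rau and Schmidt-Schauß [13], Schmidt-Schauß and Sabel [16], and Sabel [14]. It also handles context variables and other calculi. It needs both a search for diagrams and a termination proof to succeed, so it is not a decision procedure. Each side of a rule in [14] may contain an environment variable at most once and an expression variable at most twice.

Equality of infinite unfoldings is decidable for first-order recursive equations [4, 2] and for lambda terms with letrec [5], but there case and application are not evaluated. Sieber [19] characterized the finite behaviour of sequential functions at low types over flat domains. Loader [10] proved that observational equivalence in finitary PCF is undecidable. We know of no earlier decision procedure for rules that combine recursive let, case, application and unknown programs.

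Several ingredients are borrowed. Lemma 3.4 is a form of Berry's sequentiality theorem [1], with sequentiality in the sense of Kahn and Plotkin [7]. Testing all subsets of a finite table follows the idea of [19]. Our tags are a variant of the free interpretations of program schemes [11], and our probes resemble the error values of [3].

*Results:* For the calculus above, correctness of shallow rules is PSPACE-complete, and counterexamples are computable (Theorem 6.3). Hardness needs only one expression variable (Theorem 5.1). The upper bound extends to shallow rules with convergence and divergence hypotheses (Corollary 6.4).

*Structure of the paper.* Section 2 explains the ideas on examples. Section 3 introduces the ground language and sequential tests. Section 4 defines rules, nets and the algorithm, which is analysed in Section 5. Section 6 translates rules into nets and proves the main theorem. Section 7 concludes.

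## 2 Some intuitions

Write $X[e]$ for $(\mathtt{letrec}\ a.e\ \mathtt{in}\ X)$. Instantiation may capture $a$, so $X$ behaves like a function of $a$. An omitted default alternative is the divergent expression $\Omega$. A complete procedure has to account for three phenomena.

**Recursion.** The rule $(\mathtt{letrec}\ a.X\ \mathtt{in}\ \mathtt{seq}\ a\ \mathit{True})\to\mathtt{seq}\ X[\Omega]\ \mathit{True}$ is correct, because a function cannot use its own result to produce the top symbol of that result.

**Sequentiality.** No instance makes $X[(\mathit{True},\Omega)]$ and $X[(\Omega,\mathit{True})]$ evaluate to $\mathit{True}$ and $X[(\mathit{False},\mathit{False})]$ to $\mathit{False}$. An expression that converges only in this situation may be replaced by $\Omega$, although a continuous function with this behaviour exists.

**Extensionality.** If the applications $(X\ \Omega)$ and $(Y\ \Omega)$ both evaluate to $\mathit{True}$, then $X$ and $Y$ are the same constant function. Below these two tests, $X$ may be replaced by $Y$.

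To refute a rule, we want the unknown functions to preserve as much information as possible. At a position of its result that the rule never inspects, a function $G$ can return a new constructor $\langle G\rangle$ applied to all its arguments. We call this constructor a *tag*. From it, any other program can recompute what the original function would have returned.

A function value is examined by applying it to a new constant, a *probe*. Either it produces a top symbol without evaluating the probe, and then it does so for every argument, or it meets the probe and can answer with a tag. In this way every value is described by a first-order tree.

## 3 The ground language of expressions

### 3.1 Preliminaries

There are infinitely many atoms $a,b,\dots$ and infinitely many constructors $c$ of every arity. Ground expressions are

$$\begin{aligned} e ::={}& a \mid \lambda a.e \mid (e\ e) \mid (c\ e_1\dots e_{ar(c)}) \mid \mathtt{letrec}\ a_1.e_1;\dots;a_k.e_k\ \mathtt{in}\ e\\ \mid{}& \mathtt{case}\ e\ \mathtt{of}\ \{c_1\,\bar a_1\to e_1;\ \dots;\ c_m\,\bar a_m\to e_m;\ \_\to e_0\}.\end{aligned}$$

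Here $k,m\ge0$, the $c_i$ are distinct, and so are the binders of one environment or pattern. We use the abbreviations

- $\Omega=(\mathtt{letrec}\ a.a\ \mathtt{in}\ a)$,
- $\mathtt{seq}\ e\ e'=\mathtt{case}\ e\ \mathtt{of}\ \{\_\to e'\}$,
- $\mathit{sel}_{c,i}(e)=\mathtt{case}\ e\ \mathtt{of}\ \{c\,\bar a\to a_i;\ \_\to\Omega\}$.

*Values* are abstractions and constructor applications. Reduction takes place in the contexts $R::=[\cdot]\mid(R\ e)\mid\mathtt{case}\ R\ \mathtt{of}\ \{\dots\}$. Its steps are beta reduction, selection of the matching alternative, selection of the default for a value that matches no pattern, and

$$\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ e\ \to\ e[(\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ e_i)/a_i]_{i=1}^{k}.$$

A constructor value in function position is stuck. We write $e{\downarrow}$ if $e$ reduces to a value, and $e{\uparrow}$ otherwise. Sharing does not affect convergence [9, 17], so call-by-name reduction is enough for our purposes.

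We write $e\lesssim e'$ if every context that converges with $e$ also converges with $e'$. *Contextual equivalence* $e\approx e'$ means $e\lesssim e'$ and $e'\lesssim e$.

We use two standard facts about deterministic lazy calculi; see [9, 12] for the first and [6, 17] for the second. In their proofs, a default is treated like any other alternative.

**Fact 3.1.**

1. *(Adequacy.) Take the usual Scott model: the domain is the lifted sum of its continuous function space and of one product per constructor, and letrec denotes the least fixpoint. A closed expression converges iff its denotation is not $\bot$. Hence inequality of denotations implies $\lesssim$.*
2. *(Context lemma.) $e\lesssim e'$ holds iff $(K\ e\theta){\downarrow}$ implies $(K\ e'\theta){\downarrow}$, for all closed $K$ and all substitutions $\theta$ of closed expressions for the free atoms.*

Thus reduction preserves $\approx$, the expression $\Omega$ is least, and an inequality can be checked on closed instances.

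Adequacy and continuity also give *unwinding*. Let $\mathit{env}$ consist of bindings $x.e_x$ whose free atoms are all bound by $\mathit{env}$. Put

$$\rho_0(x)=\Omega,\qquad \rho_{k+1}(x)=e_x\rho_k,\qquad \rho_\infty(x)=\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ x .$$

Then $\rho_k(x)\lesssim\rho_{k+1}(x)\lesssim\rho_\infty(x)\approx e_x\rho_\infty$. Moreover, for closed $K$, if $(K\ \rho_\infty(x))$ converges, then so does $(K\ \rho_k(x))$ for some $k$.

Fix a finite set $C$ of constructors and let $H=C\cup\{\lambda,*\}$. Order $H\cup\{\bot\}$ flatly by $\sqsubseteq$, with $\bot$ least. The *head* $hd(e)$ of a possibly open expression is

- $h\in C\cup\{\lambda\}$, if $e$ reduces to a value with top symbol $h$;
- $*$, if $e$ reduces to another value, or to $R[a]$ for an atom $a$;
- $\bot$ otherwise.

**Lemma 3.2.**

1. *If $d\lesssim d'$ are closed and $d{\downarrow}$, then their values have the same top symbol. In particular, $d\lesssim d'$ implies $hd(d)\sqsubseteq hd(d')$ for closed expressions.*
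2. *If $hd(e)=\bot$, then $e\approx\Omega$. If $hd(e)\in C\cup\{\lambda\}$, then all closed instances of $e$ have this head.*
3. *If all closed instances of $e$ have head $c\in C$, then $e\approx c\ \mathit{sel}_{c,1}(e)\dots\mathit{sel}_{c,ar(c)}(e)$. If all have head $\lambda$, then $e\approx\lambda q.(e\ q)$ for $q$ not free in $e$.*

*Proof.* For (1), use the empty context and the case contexts with alternatives $\{c\,\bar a\to\mathit{True};\ \_\to\Omega\}$ and $\{c\,\bar a\to\Omega;\ \_\to\mathit{True}\}$. For (2), reduction steps, values and stuck applications are all stable under substitution. Part (3) holds for closed instances by reduction, and in general by the context lemma. ∎

### 3.2 Sequential tests on trees

A *tree* is a finite or infinite term over a ranked alphabet with an additional constant $\bot$. We write $t\sqsubseteq t'$ if $t'$ arises from $t$ by replacing $\bot$-leaves by trees.

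A *query* is a word $w=s_1i_1\dots s_ki_k$ of symbols and argument numbers. Its *answer* $t(w)$ is the label reached from the root along $i_1,\dots,i_k$, provided the symbols passed are $s_1,\dots,s_k$. Otherwise the answer is $\bot$. An answer other than $\bot$ persists when the tree grows.

A *decision tree* $D$ is finite. Its leaves carry elements of $H\cup\{\bot\}$. An inner node carries a query and has branches labelled by distinct symbols. The result $D(t)$ is found by following the answers of $t$, and it is $\bot$ if an answer has no branch. Hence $D$ is monotone.

A *row* is a pair $(t,h)$ of a tree and a *result* $h\in H\cup\{\bot\}$. A finite set of rows is *separable* if every subset $J$ containing two different results has a query $w$ such that

- **(S1)** $t(w)\ne\bot$ for all $(t,h)\in J$ with $h\neq\bot$, and
- **(S2)** the answers $t(w)$ for $(t,h)\in J$ are not all equal.

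**Lemma 3.3.** *For a separable set of rows, there is a decision tree $D$ with $D(t)=h$ for all rows $(t,h)$.*

*Proof.* If all results agree, take a leaf. Otherwise ask a query satisfying (S1) and (S2), and divide the rows by their answers. Rows with answer $\bot$ have result $\bot$ by (S1). The other classes are proper subsets by (S2), so induction applies. ∎

A *decoding* assigns to each symbol of arity $k$ a context with $k$ holes, which may capture atoms. With $\delta(\bot)=\Omega$, this determines an expression $\delta(p)$ for every finite tree $p$. Put $f(p)=hd(\delta(p))$.

**Lemma 3.4.** *The function $f$ is monotone. Extend it to all trees by letting $f(t)$ be the greatest value $f(p)$ with $p\sqsubseteq t$ finite. Then every finite set of rows of the form $(t,f(t))$ is separable.*

*Proof.* Let $p$ be finite, and identify its $\bot$-leaves with the queries leading to them. Form $e$ like $\delta(p)$, but with a new atom $z_w$ at each $\bot$-leaf $w$. For finite $t\sqsupseteq p$, the reduction of $\delta(t)$ follows that of $e$ step by step. Throughout, occurrences of $z_w$ stand for substitution instances of the decoded subtree of $t$ at $w$. One of three cases occurs.

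- (a) The reduction of $e$ ends in a value, or in $R[a]$ where $a$ is none of the $z_w$. Then $f(t)$ is the same element of $H$ for all finite $t\sqsupseteq p$.
- (b) It is infinite or ends in a stuck application. Then $f(t)=\bot$ for all these $t$.
- (c) It ends in $R[z_w]$. Then $f(t)=\bot$ for all these $t$ with $t(w)=\bot$.

If $f(p)\ne\bot$, we are in case (a), so $f$ is monotone. The finite prefixes of a tree are directed. Hence the extension is well defined, and (a)–(c) also hold for infinite $t$.

Now let $J$ contain two different results. Choose $(t_1,h_1)\in J$ with $h_1\neq\bot$, and a finite $p_1\sqsubseteq t_1$ with $f(p_1)=h_1$. Let $p$ be the greatest common prefix of $p_1$ and all trees of $J$. For this $p$, case (a) would make all results equal, and case (b) contradicts $f(p_1)\ne\bot$.

So (c) holds for some $w$. This gives (S1), and also $p_1(w)\ne\bot$. If all answers in $J$ were equal, they would equal $p_1(w)$, and $p$ would not have a $\bot$-leaf at $w$. This gives (S2). ∎

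## 4 A decision algorithm

### 4.1 Transformation rules

We use the meta-language of [15, Section 10], with the constructs of Section 3.1 in place of its function symbols. Let $A$, $X$ and $E$ range over atom, expression and environment variables, and put

$$V::=a\mid A,\qquad W::=\pi{\cdot}V,\qquad \pi::=\emptyset\mid(W\ W)\mid\pi\circ\pi .$$

*Meta-expressions* are built like ground expressions, with three additions. A $W$ may stand wherever an atom may stand, $\pi{\cdot}X$ is an expression, and an environment may contain variables $E$ next to its bindings.

A ground substitution $\sigma$ replaces the three kinds of variables by atoms, expressions and possibly empty environments. It may capture atoms. The *freshness constraint* $V\#e$ requires that $V\sigma$ is not free in $e\sigma$. The *non-capture constraint* $E\#e$ requires this of every binder of $E\sigma$.

**Definition 4.1.** A *rule* $\nabla\vdash l\to r$ consists of a finite set of constraints and two meta-expressions. An *instance* is a ground substitution $\sigma$ that satisfies $\nabla$ and gives distinct binders to each environment and pattern in $l$, $r$ and $\nabla$. The rule is *correct* if $l\sigma\approx r\sigma$ for all instances. It is *shallow* if every abstraction in $l$ and $r$ has the form $\lambda W.\pi{\cdot}X$.

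**Example 4.2.** The following rules are shallow.

| Name | Constraint | Rule |
|---|---|---|
| (lbeta) | $A\#Y$ | $((\lambda A.X)\ Y)\to\mathtt{letrec}\ A.Y\ \mathtt{in}\ X$ |
| (lapp) | $E\#Y$ | $((\mathtt{letrec}\ E\ \mathtt{in}\ X)\ Y)\to\mathtt{letrec}\ E\ \mathtt{in}\ (X\ Y)$ |
| (llet) | $E_2\#(\mathtt{letrec}\ E_1\ \mathtt{in}\ \mathit{True})$ | the rule in the introduction |
| (gc) | $E_1\#(\mathtt{letrec}\ E_2\ \mathtt{in}\ X)$ | $\mathtt{letrec}\ E_1;E_2\ \mathtt{in}\ X\to\mathtt{letrec}\ E_2\ \mathtt{in}\ X$ |
| (cp) | none | $\mathtt{letrec}\ A.Y;B.A;E\ \mathtt{in}\ X\to\mathtt{letrec}\ A.Y;B.Y;E\ \mathtt{in}\ X$ |

In (cp), the occurrences of $B$ mark the positions into which $Y$ is copied.

### 4.2 Preparations

The algorithm works on flattened rules, which we call nets. The flattening is described in Section 6.

**Definition 4.3.** A *net* has finitely many *nodes*, and one equation $x=e_x$ for each node $x$. It may use *unknowns* $F$ of fixed arities. The right-hand sides have the forms

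$$c\,\bar y,\quad F(\bar y),\quad \lambda q.F(\bar u),\quad (y\ z),\quad \mathit{sel}_{c,i}(y),\quad \mathtt{case}\ y\ \mathtt{of}\ \{c_1\to z_1;\dots;\_\to z_0\}.$$

All $y$ and $z$ are nodes, each $u_i$ is a node or $q$, and the unused pattern atoms are omitted. In the last three forms, $y$ is the *operand*.

Some nodes are marked *passive*. A passive node occurs only as an argument of unknowns, and its right-hand side is $F(\bar y)$ for an $F$ that occurs only in equations of passive nodes. The other nodes are *active*, and $n$ denotes their number.

From now on, $C$ is the set of constructors in the net. An *interpretation* $I$ assigns a closed expression to each unknown. Reading $F(\bar y)$ as the application $I(F)\,\bar y$ turns the net into an environment, with $\rho_k$ and $\rho_\infty$ as in Section 3.1. The *profile* of $I$ is the map $x\mapsto hd(\rho_\infty(x))$ on the active nodes. Our task is to find all profiles of a net.

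### 4.3 Rules of the algorithm LetrecCheck

*Derived unknowns* name parts of results:

$$G::=F\mid G.ci\mid G.@\qquad(c\in C,\ 1\le i\le ar(c)).$$

Here $G.ci$ has the arity of $G$ and stands for a component of its result. The unknown $G.@$ has one more argument, to which the result of $G$ is applied.

Let $Q_1,Q_2,\dots$ be new symbols, the *probes*. A *call* is a term $G(\bar u)$ whose arguments are nodes or probes. A *cell* is a call, or a right-hand side of the form $c\,\bar y$ or $\lambda q.F(\bar u)$. Define

$$G(\bar u).ci=G.ci(\bar u),\qquad G(\bar u)@v=G.@(\bar u,v),\qquad(\lambda q.F(\bar u))@v=F(\bar u[v/q]).$$

Let $P$ be a set of at most $n$ derived unknowns. We require that it is closed under removing the last suffix, and that its members without suffix occur in equations of active nodes. A *table* $\kappa$ is a finite partial map from calls with unknown in $P$ to $H$.

The head $hd_\kappa(\gamma)$ of a cell is $c$ for $c\,\bar y$ and $\lambda$ for an abstraction. For a call with unknown outside $P$ it is $*$. For any other call it is $\kappa(\gamma)$, or $\bot$ if this is undefined.

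**Cells of nodes.** The partial map $x\mapsto\kappa[x]$ is defined inductively by the following rules. We write $hd_\kappa(x)$ for $hd_\kappa(\kappa[x])$, or $\bot$ if $\kappa[x]$ is undefined.

- **(Cell)** If $e_x$ is a cell, then $\kappa[x]=e_x$.
- **(App)** If $e_x=(y\ z)$ and $hd_\kappa(y)=\lambda$, then $\kappa[x]=\kappa[y]@z$.
- **(Sel)** Let $e_x=\mathit{sel}_{c,i}(y)$ and $hd_\kappa(y)=c$. If $\kappa[y]$ is a call, then $\kappa[x]=\kappa[y].ci$. If $\kappa[y]=c\,\bar z$, then $\kappa[x]=\kappa[z_i]$, provided this is defined.
- **(Case)** Let $e_x$ be a case with operand $y$ and $hd_\kappa(y)=h\ne\bot$. Let $z$ be the branch for $h$, or the default branch if $h$ is not listed. Then $\kappa[x]=\kappa[z]$, provided this is defined.

**Views.** We use trees over $C$, the probes, unary symbols $\lambda_1,\lambda_2,\dots$, and a *tag* $\langle G\rangle$ of the arity of $G$ for each derived unknown $G$.

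The view of a probe is $v_\kappa(Q_i)=Q_i$. The view of a node is $v_\kappa(x)=v_\kappa(\kappa[x],0)$, or $\bot$ if $\kappa[x]$ is undefined. For a cell $\gamma$ with $h=hd_\kappa(\gamma)$, unfold

$$v_\kappa(\gamma,j)=\begin{cases}\bot & h=\bot,\\ c\,(v_\kappa(y_1),\dots,v_\kappa(y_k)) & \gamma=c\,\bar y,\\ \langle G\rangle(v_\kappa(u_1),\dots,v_\kappa(u_k)) & \gamma=G(\bar u),\ h=*,\\ c\,(v_\kappa(\gamma.c1,j),\dots,v_\kappa(\gamma.ck,j)) & \gamma\text{ a call},\ h=c,\\ \lambda_{j+1}(v_\kappa(\gamma@Q_{j+1},\,j+1)) & h=\lambda.\end{cases}\tag{1}$$

The *top part* of $x$ consists of the pairs $(\gamma,j)$ reached from $(\kappa[x],0)$ by zero or more uses of the last two clauses. In such a pair, the probes of $\gamma$ are among $Q_1,\dots,Q_j$. A call is *visible* if it occurs in a top part and its unknown is in $P$. For a call $\gamma=G(\bar u)$, put

$$\mathit{arg}_\kappa(\gamma)=\langle G\rangle(v_\kappa(u_1),\dots,v_\kappa(u_k)).$$

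The calls in one top part have distinct unknowns, and only those with unknown in $P$ have successors. So top parts are finite, and $j\le n+1$. Passive nodes contribute no visible calls, so there are at most $n^2$ visible calls. When $\kappa$ is extended, defined cells stay the same, views grow, and visible calls stay visible.

**Definition 4.4.** The nondeterministic algorithm LetrecCheck proceeds as follows.

- **(Start)** Guess $P$, and let $\kappa_0$ be empty.
- **(Enter)** For $i=1,2,\dots$, stopping at any time, guess $h_i\in H$ and a call $\gamma_i$ that is visible under $\kappa_{i-1}$ but not in its domain. Record the row $(\mathit{arg}_{\kappa_{i-1}}(\gamma_i),h_i)$, and put $\kappa_i=\kappa_{i-1}\cup\{\gamma_i\mapsto h_i\}$.
- **(Close)** Let $\kappa$ be the last table. Record $(\mathit{arg}_\kappa(\gamma),\bot)$ for every visible call $\gamma$ outside its domain.
- **(Output)** If the recorded rows are separable, output the map $x\mapsto hd_\kappa(x)$ on the active nodes. Otherwise fail.

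The row of an entry uses only earlier entries. This is how the algorithm accounts for least fixpoints.

## 5 Soundness, completeness, and complexity of LetrecCheck

### 5.1 PSPACE-hardness of correctness

**Theorem 5.1.** *Correctness is PSPACE-hard for rules whose only variable is one expression variable, and which contain no abstraction, application or constraint.*

*Proof.* It is PSPACE-complete to decide whether given deterministic finite automata $M_1,\dots,M_m$ over $\{0,1\}$ accept a common word [8]. Assume that $m\ge2$ and that the state sets are disjoint.

For each state $s$, with successors $s0$ and $s1$, let $\mathit{env}$ contain the binding $a_s.(\mathit{Node}\ o_s\ a_{s0}\ a_{s1})$. The expression $o_s$ is $\mathit{True}$ for accepting states of $M_1$, $\mathit{False}$ for accepting states of the other automata, and $\Omega$ for all remaining states.

Let $s_i$ be the initial state of $M_i$. Let $l$ be $(\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ e)$, where $e$ is a nest of $m$ case expressions. It returns $\mathit{True}$ if $X[a_{s_1}]$ evaluates to $\mathit{True}$ and all other $X[a_{s_i}]$ evaluate to $\mathit{False}$, and it diverges otherwise. We show that $l\to\Omega$ is incorrect iff there is a common word.

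Given such a word, instantiate $X$ by the chain of selectors that follows the word from $a$ and then takes the first component. This instance of $l$ converges.

Conversely, if the rule is incorrect, some closed $l\sigma\theta$ converges. Put $K=(\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ \lambda a.X\sigma)\theta$. Let $t_i$ be the infinite unfolding of $a_{s_i}$, with $\bot$ for $\Omega$. Decode constructors as themselves, and a new unary symbol $g$ as $(K\ [\cdot])$. By unwinding, $f(g(t_1))=\mathit{True}$ and $f(g(t_i))=\mathit{False}$ for $i>1$.

Lemma 3.4 gives a query whose $m$ answers all differ from $\bot$ and are not all equal. It must end in the first component of a $\mathit{Node}$. The word leading to that node is accepted by all automata. ∎

### 5.2 Properties of the algorithm LetrecCheck

An interpretation of the derived unknowns is *coherent* if the following hold for all closed $\bar d$ and $d$.

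- If $I(G)\,\bar d$ has head $c\in C$, then $\mathit{sel}_{c,i}(I(G)\,\bar d)\approx I(G.ci)\,\bar d$.
- If it has head $\lambda$, then $I(G)\,\bar d\,d\approx I(G.@)\,\bar d\,d$.

For a map $\rho$ from nodes to closed expressions, $\gamma\rho$ denotes the cell $\gamma$ with $I$ and $\rho$ substituted. The cells $\kappa[x]$ contain no probes. We put $\kappa[x]\rho=\Omega$ if $\kappa[x]$ is undefined.

**Lemma 5.2.** *Let $I$ be coherent and let $\kappa$ be a table.*

1. *Suppose $hd_\kappa(y)\sqsubseteq hd(\kappa[y]\rho_\infty)$ for all active $y$. Then $\rho_\infty(x)\approx\kappa[x]\rho_\infty$ whenever $\kappa[x]$ is defined.*
2. *Suppose $hd(\kappa[y]\rho_k)\sqsubseteq hd_\kappa(y)$ for all active $y$, and $\rho_k(x)\lesssim\kappa[x]\rho_k$ for all $x$. Then $\rho_{k+1}(x)\lesssim\kappa[x]\rho_k\lesssim\kappa[x]\rho_{k+1}$ for all $x$.*

*Proof.* (1) Use induction on the derivation of $\kappa[x]$, together with $\rho_\infty(x)\approx e_x\rho_\infty$. Rule (Cell) is immediate. In the other rules the operand $y$ is active, and $\rho_\infty(y)\approx\kappa[y]\rho_\infty$ has head $hd_\kappa(y)$. The claim follows by reduction or coherence, using the induction hypothesis for $z_i$ or $z$ where the rule refers to its cell.

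(2) The second inequality is monotonicity. The first is an equality if $e_x$ is a cell. Otherwise, bound $e_x\rho_k$ from above by replacing its operand $\rho_k(y)$ by $d=\kappa[y]\rho_k$.

If $d$ diverges, so does the bound. If $d$ converges, then $hd(d)=hd_\kappa(y)$. When this head does not fit the application or selector, the bound again diverges. When it fits, the bound is equivalent to $(\kappa[y]@z)\rho_k$, to $(\kappa[y].ci)\rho_k$, or to $\rho_k(z)$ for the selected node $z$. The first two equal $\kappa[x]\rho_k$. For the third, $\rho_k(z)\lesssim\kappa[z]\rho_k=\kappa[x]\rho_k$. ∎

**Theorem 5.3 (Soundness).** *Every output of LetrecCheck is the profile of an interpretation, which can be computed from the run.*

*Proof.* Let $D$ be a decision tree for the recorded rows, by Lemma 3.3. By monotonicity,

$$D(\mathit{arg}_\kappa(\gamma))=hd_\kappa(\gamma)\quad\text{for all visible }\gamma.\tag{2}$$

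*Observing values.* Represent tags and probes by distinct constructors outside $C$. Let $\Sigma$ be the finite set consisting of $C$, the probes $Q_1,\dots,Q_{n+1}$, and the tags $\langle G\rangle$ where $G$ occurs in the net, belongs to $P$, or extends a member of $P$ by one suffix. For closed $d$, define a tree $\mathit{obs}(d,j)$ as follows.

- If $d$ diverges, it is $\bot$.
- If $d$ reduces to $s\,\bar d$ with $s\in\Sigma$, it is $s(\mathit{obs}(d_1,j'),\dots,\mathit{obs}(d_k,j'))$. Here $j'=0$ if $s$ is a tag, and $j'=j$ otherwise.
- If $d$ reduces to any other value, it is $\lambda_{j+1}(\mathit{obs}((d\ Q_{j+1}),j+1))$.

By Lemma 3.2(1) and induction on depth, $d\lesssim d'$ implies $\mathit{obs}(d,j)\sqsubseteq\mathit{obs}(d',j)$.

A fixed query on $\mathit{obs}(d,0)$ can be carried out by nested case expressions over $\Sigma$ and applications to probes. The default alternative recognizes the third clause. So there is a closed program $\mathit{Test}$ such that

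$$\mathit{Test}\ d\ (g_h)_{h\in H}\ \approx\ g_{D(\mathit{obs}(d,0))}$$

for all closed arguments, where $g_\bot=\Omega$.

*The interpretation.* For $G\notin P$, put $I(G)=\lambda\bar a.\langle G\rangle\,\bar a$. For $G\in P$, put $I(G)=\lambda\bar a.\,\mathit{Test}\ (\langle G\rangle\,\bar a)\ (g_h)_{h\in H}$, where

$$g_c=c\ (I(G.c1)\,\bar a)\dots(I(G.ck)\,\bar a),\qquad g_\lambda=\lambda b.\,I(G.@)\,\bar a\,b,\qquad g_*=\langle G\rangle\,\bar a .$$

The recursion ends because $P$ is finite, and $I$ is coherent.

Let $\gamma=G(\bar u)$, and read probes as constructors in $\gamma\rho$. If $G\notin P$, then $hd(\gamma\rho)=*$. If $G\in P$, then

$$hd(\gamma\rho)=D\big(\langle G\rangle(\mathit{obs}(u_1\rho,0),\dots,\mathit{obs}(u_k\rho,0))\big).\tag{3}$$

By construction, on top parts the trees $\mathit{obs}(\gamma\rho,j)$ satisfy recursion (1), with $hd(\gamma\rho)$ in place of $h$ and $\mathit{obs}(\rho(y),0)$ in place of $v_\kappa(y)$.

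*The guessed heads are produced.* We show by induction on $i$ that $hd(\gamma_i\rho_\infty)=h_i$. Assume this for the entries of $\kappa_{i-1}$. Then Lemma 5.2(1) applies to $\kappa_{i-1}$. Comparing the two recursions by induction on depth gives

$$v_{\kappa_{i-1}}(x)\sqsubseteq\mathit{obs}(\rho_\infty(x),0)\quad\text{for all }x .$$

Since $D(\mathit{arg}_{\kappa_{i-1}}(\gamma_i))=h_i$, monotonicity and (3) give the claim for $i$. Hence Lemma 5.2(1) applies to $\kappa$, and $hd_\kappa(x)\sqsubseteq hd(\rho_\infty(x))$.

*No other heads are produced.* We show by induction on $k$ that, for all $x$,

$$\rho_k(x)\lesssim\kappa[x]\rho_k\qquad\text{and}\qquad\mathit{obs}(\rho_k(x),0)\sqsubseteq v_\kappa(x).$$

This is trivial for $k=0$. Assume it for $k$. By (2) and (3), $hd(\gamma\rho_k)\sqsubseteq hd_\kappa(\gamma)$ for all visible calls, and equality holds for the other cells of top parts. Lemma 5.2(2) gives $\rho_{k+1}(x)\lesssim\kappa[x]\rho_k\lesssim\kappa[x]\rho_{k+1}$. Comparing the recursions on the top part of $x$ gives $\mathit{obs}(\kappa[x]\rho_k,0)\sqsubseteq v_\kappa(x)$. As $\mathit{obs}$ is monotone, the induction is complete.

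In particular, $hd(\rho_{k+1}(x))\sqsubseteq hd_\kappa(x)$ for all $k$. Unwinding gives $hd(\rho_\infty(x))\sqsubseteq hd_\kappa(x)$. ∎

**Theorem 5.4 (Completeness).** *The profile of every interpretation is an output of LetrecCheck.*

*Proof.* Extend the given $I$ coherently by

$$I(G.ci)=\lambda\bar a.\,\mathit{sel}_{c,i}(I(G)\,\bar a),\qquad I(G.@)=\lambda\bar a\,b.\,I(G)\,\bar a\,b .$$

In this proof, the probe $Q_j$ is read as a free atom $q_j$ in $\gamma\rho$. Let the probes of a call $\gamma$ be among $Q_1,\dots,Q_j$. If all closed instances of $\gamma\rho$ have head $c$, respectively $\lambda$, then Lemma 3.2(3) gives

$$\gamma\rho\approx c\ (\gamma.c1)\rho\dots(\gamma.ck)\rho,\qquad\text{respectively}\qquad\gamma\rho\approx\lambda q_{j+1}.(\gamma@Q_{j+1})\rho .\tag{4}$$

The second equivalence also holds when $\gamma$ is an abstraction cell.

Let $f$ be the function of Lemma 3.4 for the decoding

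$$\delta(c(\bar t))=c\ \delta(\bar t),\quad\delta(\lambda_j(t))=\lambda q_j.\delta(t),\quad\delta(Q_j)=q_j,\quad\delta(\langle G\rangle(\bar t))=I(G)\ \delta(\bar t).$$

In the view of a node, every $Q_j$ lies below a $\lambda_j$. Finite prefixes of such a view therefore decode to closed expressions.

*Choice of $P$.* Apply the rules (Cell), (App), (Sel) and (Case) with the actual heads $hd(\gamma\rho_\infty)$ in place of $hd_\kappa(\gamma)$. This assigns a cell $\mathit{cell}(x)$ to some nodes. Let $P$ consist of the unknowns of those $\mathit{cell}(x)$ that are calls and belong to active nodes. Then $|P|\le n$. A suffix is only ever added to the cell of an active operand, and active nodes never inherit cells from passive ones. So $P$ has the required form.

*True tables.* Call a table *true* if each of its entries $\gamma\mapsto h$ has two properties.

- If $\gamma$ has no probes, then $hd(\gamma\rho_\infty)=h$.
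- If $h\ne*$, then all closed instances of $\gamma\rho_\infty$ have head $h$.

Let $\kappa$ be true. By induction on its derivation, $\kappa[x]=\mathit{cell}(x)$ whenever $\kappa[x]$ is defined. Indeed, if the cell of an operand is a call, then its unknown is in $P$, so its head under $\kappa$ is $\bot$ or the actual head. The same observation, for all active nodes, shows that Lemma 5.2(1) applies.

For finite $p$, and for pairs $(\gamma,j)$ in top parts, it follows that

$$p\sqsubseteq v_\kappa(x)\ \Rightarrow\ \delta(p)\lesssim\rho_\infty(x),\qquad p\sqsubseteq v_\kappa(\gamma,j)\ \Rightarrow\ \delta(p)\lesssim\gamma\rho_\infty .\tag{5}$$

We prove both by induction on $p$. The case $p=\bot$ is trivial. Otherwise, the first implication follows from the second by Lemma 5.2(1). For the second, clauses two and three of (1) need only that contexts preserve $\lesssim$. Clauses four and five also use (4), which applies because $\kappa$ is true.

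*The run.* As long as some visible call $\gamma$ outside the domain of the current table $\kappa_i$ has $h=f(\mathit{arg}_{\kappa_i}(\gamma))\ne\bot$, enter $\gamma\mapsto h$.

The table stays true. There is a finite $p\sqsubseteq\mathit{arg}_{\kappa_i}(\gamma)$ with $hd(\delta(p))=h$, and $\delta(p)\lesssim\gamma\rho_\infty$ by (5). If $\gamma$ has no probes, both expressions are closed and Lemma 3.2(1) applies. If $h\neq*$, apply Lemma 3.2(2), and then Lemma 3.2(1) to closed instances.

After at most $n^2$ entries we reach a table $\kappa$ with

$$f(\mathit{arg}_\kappa(\gamma))=hd_\kappa(\gamma)\quad\text{for all visible }\gamma.\tag{6}$$

All recorded rows have the form $(t,f(t))$, so the run succeeds by Lemma 3.4. Since $\kappa$ is true, $hd_\kappa(x)\sqsubseteq hd(\rho_\infty(x))$ for all active $x$.

*No head is missed.* We show by induction on $k$ that, for all $x$,

$$\rho_k(x)\lesssim\kappa[x]\rho_k,\qquad\text{and}\qquad\rho_k(x)\lesssim\delta(p_x)\ \text{ for some finite }p_x\sqsubseteq v_\kappa(x).$$

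This is trivial for $k=0$. Assume it for $k$, and put $\rho'(x)=\delta(p_x)$. For a visible call $\gamma$, the expression $\gamma\rho'$ is literally the decoding of a finite prefix of $\mathit{arg}_\kappa(\gamma)$. So (6) gives

$$hd(\gamma\rho')\sqsubseteq hd_\kappa(\gamma).\tag{7}$$

If $x$ is active and $\kappa[x]$ is a call, then this call is visible by the choice of $P$. Hence, for all active $x$,

$$hd(\kappa[x]\rho_k)\sqsubseteq hd(\kappa[x]\rho')\sqsubseteq hd_\kappa(x).\tag{8}$$

Lemma 5.2(2) now gives the first claim for $k+1$, and also $\rho_{k+1}(x)\lesssim\kappa[x]\rho_k\lesssim\kappa[x]\rho'$.

For the second claim it suffices to find, for each $(\gamma,j)$ in a top part, a finite $p\sqsubseteq v_\kappa(\gamma,j)$ with $\gamma\rho'\lesssim\delta(p)$. We proceed upwards from the leaves of the top part.

- If $\gamma=c\,\bar y$ or $hd_\kappa(\gamma)=*$, build $p$ from the trees $p_y$ and the probes. Then $\delta(p)=\gamma\rho'$.
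- Otherwise, if $hd(\gamma\rho')=\bot$, take $p=\bot$ and use Lemma 3.2(2).
- In the remaining cases, $\gamma$ is an abstraction cell, or (7) gives $hd(\gamma\rho')=hd_\kappa(\gamma)\in C\cup\{\lambda\}$. Apply (4), and combine the trees already found for the successors.

This completes the induction. By (8), $hd(\rho_{k+1}(x))\sqsubseteq hd_\kappa(x)$ for all $k$ and all active $x$. Unwinding gives $hd(\rho_\infty(x))\sqsubseteq hd_\kappa(x)$. ∎

Environment variables will lead to exponentially many passive nodes, so we state the space bound for implicitly given nets.

**Theorem 5.5.** *Let nets be given by descriptions of size $S$. Suppose that $n$ and the lengths of all names are polynomial in $S$, and that arities are at most exponential. Suppose also that the form, the arity and the $i$-th argument of any equation can be computed in polynomial space. Then LetrecCheck runs in nondeterministic polynomial space.*

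*Proof.* Members of $P$ have fewer than $n$ suffixes. Each cell that occurs is therefore described by an equation name followed by $O(n)$ operations $.ci$ or $@v$. Two calls can be compared argument by argument. A table has at most $n^2$ entries. So the cells of nodes and the visible calls can be computed in polynomial space.

There are at most $n^2$ rows, and each is stored as a call, a table index and a result. A proper subtree of a row is represented by a node, a probe, or a pair $(\gamma,j)$. Its root symbol and its $i$-th child are computable from (1) in polynomial space.

To verify separability, run through all subsets $J$ of the rows. If $J$ contains two results, guess a query one step at a time. Keep only the current subtree of each row, and replace it by $\bot$ when a symbol does not match. At the end of the query, check (S1) and (S2). The query itself is not stored. ∎

## 6 Rules with atom variables and environment variables

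Fix a shallow rule $\nabla\vdash l\to r$. By symmetry, it suffices to decide whether some instance has $l\sigma\not\lesssim r\sigma$.

### 6.1 Generic instances

A *guess* first fixes values for the atom variables. They are chosen among the atoms of the rule and as many new atoms as there are atom variables. All permutations then become ground. Let $N$ consist of the atoms of the rule and the chosen values; we call these atoms *named*. The guess also fixes a set $N_E\subseteq N$ for every environment variable $E$.

An instance *follows* the guess if it gives these values to the atom variables, and the named binders of each $E\sigma$ are exactly $N_E$. Every instance follows some guess after a renaming that fixes the atoms of the rule. Such a renaming does not affect $\lesssim$.

The *type* of an unnamed atom under $\sigma$ is the set of those $E$ for which it is a binder of $E\sigma$. Call a set $T$ of environment variables *admissible* if no environment in $l$, $r$ or $\nabla$ directly contains two occurrences of members of $T$. Under an instance, all types are admissible.

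Choose a new atom $b_T$ for each admissible $T$, including $T=\emptyset$, and put

$$U=N\cup\{b_T\mid T\text{ admissible}\},\qquad B_E=N_E\cup\{b_T\mid E\in T\}.$$

Let $\sigma_0$ use the guessed atoms, send every $X$ to $\mathit{True}$, and send every $E$ to $\{b.\mathit{True}\mid b\in B_E\}$. If $\sigma_0$ is not an instance, then a named binder is repeated, or an explicit occurrence of a named atom violates a constraint. In that case no instance follows the guess, and we discard it. This check involves only named atoms.

Let $Y$ be an expression or environment variable. An atom $a\in U$ is *forbidden* for $Y$ if there are a constraint $Z\#e$ and an occurrence $\pi{\cdot}Y$ in $e$ such that

- $\pi(a)$ is the atom $Z$, or belongs to $B_Z$ if $Z$ is an environment variable, and
- the occurrence is not in the scope of a binder $\pi(a)$ of $e$.

Here each $E$ is taken to bind $B_E$. For an environment variable $Y$, the permutation $\pi$ is the identity, and its occurrence lies in the scope of its own letrec. Let $U_Y$ list the atoms of $U$ that are not forbidden for $Y$.

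Introduce unknowns $F_X$ and $F_{E,b}$ of arities $|U_X|$ and $|U_E|$, nullary unknowns $F_a$ for $a\in U$, and a unary unknown $K$. An interpretation $I$ determines

$$X\sigma_I=I(F_X)\,U_X,\qquad E\sigma_I=\{\,b.(I(F_{E,b})\,U_E)\mid b\in B_E\},\qquad a\theta_I=I(F_a).$$

The substitution $\sigma_I$ is an instance. It gives the environments the same binders as $\sigma_0$, and it introduces no forbidden free atoms.

**Lemma 6.1.** *Let $\sigma$ be an instance that follows the guess, and let $\theta$ be a closing substitution. There is an interpretation $I$ with $l\sigma_I\theta_I\approx l\sigma\theta$ and $r\sigma_I\theta_I\approx r\sigma\theta$.*

*Proof.* After renaming, no $b_T$ occurs in $\sigma$. For each admissible $T$, let $b_1,\dots,b_m$ be the unnamed atoms of type $T$ that occur in $\sigma$; possibly $m=0$. We may assume that $\theta$ is defined on them and on $N$. Choose an $m$-ary constructor $c$, and make three changes.

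1. In each $X\sigma$, and in each right-hand side of each $E\sigma$, replace the free occurrences of $b_i$ by $\mathit{sel}_{c,i}(b_T)$.
2. For $E\in T$, replace the resulting bindings $b_1.e_1;\dots;b_m.e_m$ by $b_T.(c\ e_1\dots e_m)$.
3. Let $\theta$ send $b_T$ to $(c\ b_1\theta\dots b_m\theta)$.

The permutations and explicit binders of the rule involve only named atoms. So a letrec of the rule binds either all of $b_1,\dots,b_m$ or none of them, and in the first case it now binds $b_T$ to their tuple. Tupling does not change the components of a least fixpoint. By induction on the subexpressions of $l$ and $r$, their denotations are unchanged when $b_T$ denotes the tuple of the values of the $b_i$.

Every atom that is now free in the instance of $Y$, or in its right-hand sides, belongs to $U_Y$. For a named atom this holds because $\sigma$ satisfies $\nabla$. If $b_T$ is free there, then some $b_i$ was free there before. That atom was bound at the same places of the rule as $b_T$, so it would have violated any constraint that forbids $b_T$.

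Abstracting over $U_X$ and $U_E$ therefore gives closed expressions $I(F_X)$ and $I(F_{E,b})$. Put $I(F_a)=a\theta$. A permutation changes a closed expression only by $\alpha$-renaming, so beta reduction gives the claim. ∎

### 6.2 Flattening and the main theorem

We turn the generic instance into a net. A *scope* $\eta$ maps $U$ to nodes. At the roots of $l$ and $r$, it sends $a$ to a node with right-hand side $F_a()$. Every occurrence of a subexpression $e$, other than the body of an abstraction, gets a node $x_e$. Its equation depends on the current scope.

| $e$ | Right-hand side for $x_e$ |
|---|---|
| $a$ | $\mathtt{seq}\ \eta(a)\ \eta(a)$ |
| $\pi{\cdot}X$ | $F_X(\eta(\pi U_X))$ |
| $\lambda a.\pi{\cdot}X$ | $\lambda q.F_X(\eta[a\mapsto q](\pi U_X))$ |
| $(e_1\ e_2)$ | $(x_{e_1}\ x_{e_2})$ |
| $c\ e_1\dots e_k$ | $c\ x_{e_1}\dots x_{e_k}$ |
| $\mathtt{case}\ e'\ \mathtt{of}\ \{c_i\,\bar a_i\to e_i;\ \_\to e_0\}$ | $\mathtt{case}\ x_{e'}\ \mathtt{of}\ \{c_i\to x_{e_i};\ \_\to x_{e_0}\}$ |
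| $\mathtt{letrec}\ \mathit{env}\ \mathtt{in}\ e'$ | $\mathtt{seq}\ x_{e'}\ x_{e'}$ |

Scopes change in two places.

- In the branch $e_i$, the $j$-th pattern atom is sent to a new node with right-hand side $\mathit{sel}_{c_i,j}(x_{e'})$.
- Inside a letrec, the new scope $\eta'$ sends the binder of an explicit binding $a.e''$ to $x_{e''}$. For each $E$ in its environment, it sends $b\in B_E$ to a new node with right-hand side $F_{E,b}(\eta'(U_E))$.

Finally, add the equations $z_l=K(x_l)$ and $z_r=K(x_r)$. The nodes made for the atoms $b_T$ are marked passive. This is permitted, since these atoms do not occur explicitly in the rule.

**Lemma 6.2.** *Some instance following the guess has $l\sigma\not\lesssim r\sigma$ iff the net has a profile in which $z_l$ has a head other than $\bot$ and $z_r$ has head $\bot$.*

*Proof.* Flattening replaces pattern atoms by selectors, names subexpressions, and merges nested systems of recursive equations after renaming their binders apart. It also writes $y$ as $\mathtt{seq}\ y\ y$. Since the rule is shallow, nothing is moved out of an abstraction. All these steps preserve denotations. Hence, for every $I$,

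$$\rho_\infty(x_l)\approx l\sigma_I\theta_I\qquad\text{and}\qquad\rho_\infty(x_r)\approx r\sigma_I\theta_I .$$

If $I$ has a profile as stated, then $\theta_I$ and $I(K)$ witness $l\sigma_I\not\lesssim r\sigma_I$.

Conversely, let $l\sigma\not\lesssim r\sigma$. The context lemma gives $\theta$ and a closed $K'$ with $(K'\ l\sigma\theta){\downarrow}$ and $(K'\ r\sigma\theta){\uparrow}$. Take $I$ from Lemma 6.1 and put $I(K)=K'$. ∎

**Theorem 6.3.** *In the calculus of Section 3.1, correctness of shallow rules with expression, atom and environment variables is PSPACE-complete. For an incorrect shallow rule, one can compute an instance and a context that distinguishes its two sides.*

*Proof.* A guess has polynomial size. Its net has polynomially many active nodes, since $N$ has linear size. A passive node is named by a position in the rule and a set $T$. Admissibility of a set, membership of an atom in $U_Y$, and the value of a scope at a given atom can all be determined in polynomial time. The $i$-th argument of an equation is found by enumerating $U$. So Theorem 5.5 applies.

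By Lemma 6.2 and Theorems 5.3 and 5.4, the rule is incorrect iff, for one of its two directions and for some guess, LetrecCheck has an output with $hd_\kappa(z_l)\ne\bot=hd_\kappa(z_r)$. By Savitch's theorem, this is decidable in polynomial space. Hardness is Theorem 5.1.

From a successful run, Theorem 5.3 constructs $I$. The counterexample is the instance $\sigma_I$, together with the context that binds the free atoms according to $\theta_I$ and applies $I(K)$. ∎

Since the algorithm finds all profiles, it can also take semantic side conditions into account.

**Corollary 6.4.** *Let a shallow rule be given with finitely many hypotheses $e{\downarrow}$ or $e{\uparrow}$, where every abstraction in $e$ has the form $\lambda W.\pi{\cdot}X$. It is decidable in polynomial space whether $l\sigma\theta\approx r\sigma\theta$ for all instances $\sigma$ and closing substitutions $\theta$ that make the hypotheses well formed and true.*

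*Proof.* Treat each $e$ like $l$ and $r$ throughout Section 6. Accept only outputs in which the heads of the nodes $x_e$ agree with the hypotheses. ∎

An example is the strictness transformation

$$A\#Y\ \vdash\ \mathtt{letrec}\ A.Y\ \mathtt{in}\ X\ \to\ \mathtt{seq}\ Y\ (\mathtt{letrec}\ A.Y\ \mathtt{in}\ X)$$

under the hypothesis $(\mathtt{letrec}\ A.\Omega\ \mathtt{in}\ X){\uparrow}$.

## 7 Conclusion and future research

For an untyped lazy calculus with recursive let, unlimited constructors and default alternatives, correctness of shallow rules is PSPACE-complete. No restriction on the occurrences of expression or environment variables is needed.

Three questions remain open here. The first is exact decidability for LR and for typed languages, where a program cannot always distinguish a tag from ordinary data. The second is whether abstractions may have larger bodies without case or application, and whether capturing context variables can be added. The third is whether one can also decide that a rule never increases the cost of call-by-need evaluation.
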